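# Near-Optimal Rates for Shuffle-Private Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of adversarial bandits in the shuffle model of differential privacy, where the learner sees only privatized summaries of batches of users. With $K$ actions, $T$ rounds and an oblivious adversary, the rate is
$$\min\Big\{T,\ \sqrt{KT}+\frac{(KT)^{1/3}}{\varepsilon^{2/3}}+\frac{K}{\varepsilon}\Big\},$$
up to logarithmic factors and a factor $K^{o(1)}$ in the last term. The best previous upper bound, even with a trusted curator, was $O(\sqrt{KT/\varepsilon})$, due to Asi, Raman and Talwar. Our algorithm also runs under pure central differential privacy, where it gives the additive separation between $T$ and $\varepsilon$ that they asked for. Our lower bound shows that shuffle-private bandits are polynomially harder with adversarial losses than with stochastic ones. We also prove that $\sqrt{KT/\varepsilon}$ is the right rate for algorithms that fix their batches in advance or play one action per batch. Our algorithm passes this barrier by winning back the cost of batching: any loss sequence that makes long batches expensive has trends that a private learner can bet on.

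## 1 Introduction

In an adversarial bandit problem, $T$ users arrive one at a time, and user $t$ holds a loss vector $\ell_t\in[0,1]^K$. The learner assigns that user an action $I_t\in[K]$ and can learn only about $\ell_t(I_t)$. It aims to keep the expected regret
$$\mathbb E\Big[\sum_{t=1}^T\ell_t(I_t)\Big]-\min_{i\in[K]}\sum_{t=1}^T\ell_t(i)$$
small on every loss sequence.

When the losses are clicks or medical outcomes, the learner should be differentially private. Adding noise to each loss gives regret $\tilde O(\sqrt{KT}/\varepsilon)$ (Agarwal and Singh, 2017; Tossou and Dimitrakakis, 2017). Asi, Raman and Talwar (2025) instead repeat an action for $\tau$ rounds and add noise once per batch. Their conversion has regret of order
$$\sqrt{KT\tau}+\frac1\varepsilon\sqrt{\frac{KT}{\tau}}+\tau. \tag{1}$$
The first term pays for updating rarely and the second pays for the noise. Balancing them gives $\sqrt{KT/\varepsilon}$. They showed that this is essentially the limit for a class containing batched EXP3, and asked whether the cost of privacy can be additive instead.

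Their algorithm needs very little trust. It uses only noisy sums over consecutive batches, so it can be run in the *shuffle model*, where no curator sees the raw losses. For stochastic bandits, this model is essentially as powerful as the central one (Tenenbaum et al., 2021). We ask how well an adversarial bandit can be solved from private batch summaries alone.

**Main Contributions.** We show that the first term of (1) can be removed, at an additive cost of roughly $K/\varepsilon$ (Theorem 1). We then prove a matching lower bound, which allows arbitrary private mechanisms and adaptively chosen batches (Theorem 8). This has three consequences.

1. **An additive cost of privacy without a curator.** Our regret is at most $\tilde O(\sqrt{KT}+K^{1+o(1)}/\varepsilon+1/\varepsilon^2)$. When $K\ge1/\varepsilon$, this nearly matches the lower bound for the central model.

2. **Stochastic versus adversarial losses.** Take $K=2$ and $\varepsilon=T^{-1/2}$. The optimal shuffle-private regret is $\tilde\Theta(\sqrt T)$ for stochastic losses, and we show that it is $\tilde\Theta(T^{2/3})$ for adversarial losses. The previous upper bound was $T^{3/4}$.

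3. **When $\sqrt{KT/\varepsilon}$ is optimal.** A polynomial improvement on this rate requires both a batch schedule that is not fixed in advance and several actions within a batch (Theorem 11).

*Table 1: Regret in the shuffle model for $K/T\le\varepsilon\le1$, suppressing constants and logarithms.*

| | Existing Work | This Work |
|---|---|---|
| Upper bound | $\sqrt{KT/\varepsilon}$ | $\sqrt{KT}+(KT)^{1/3}\varepsilon^{-2/3}+K^{1+o(1)}/\varepsilon$ |
| Lower bound | $\sqrt{KT}+K/\varepsilon$ | $\sqrt{KT}+(KT)^{1/3}\varepsilon^{-2/3}+K/\varepsilon$ |
| Lower bound, fixed schedule or one action per batch | $\sqrt{KT}+K/\varepsilon$ | $\sqrt{KT/\varepsilon}$ |

### 1.1 Related Works

**Private Bandits.** The conversion of Asi et al. (2025) builds on the mini-batching of Arora et al. (2012). To our knowledge its rate is the best in the literature, and the best-of-both-worlds algorithm of Chen et al. (2026) uses it in the adversarial case. In the central model, regret $\Omega(\min\{T,\sqrt{KT}+K/\varepsilon\})$ is necessary even for stochastic losses (Azize and Basu, 2022; Luu, 2026, Theorem 4).

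**The Shuffle Model.** The model was formalized by Cheu et al. (2019) and Erlingsson et al. (2019). Tenenbaum et al. (2021) obtain regret $\tilde O(\sqrt{KT}+K/\varepsilon)$ for stochastic bandits, and Chowdhury and Zhou (2022) treat linear contextual bandits. Closest to our lower bound is the result of Tenenbaum et al. (2023) that continual counting with one shuffler has error $\tilde\Theta(T^{1/3})$. It rests on the same tension between delay and accumulated noise. It does not imply a regret bound, since a learner need not estimate cumulative losses.

**Techniques.** We borrow the entropy plus log-barrier regularizer from Bubeck et al. (2018) and randomized telescoping from Rhee and Glynn (2015). Padding noise so that its law does not change over time comes from Agarwal and Singh (2017). Kapralov and Panigrahy (2011) study trend-following strategies that almost never lose, without privacy or batching. The new step is to use private bets at a random time scale to cancel the stability term of a batched learner.

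## 2 Preliminaries

### 2.1 Notation

Throughout, $K,T\ge2$ and $0<\varepsilon\le1$. The notation $\tilde O$ hides powers of $\log T$ and $\log(2/\delta)$, the latter only when $\delta>0$. Projection onto $[-s,s]$ is written $\operatorname{clip}_s$. We use the functions
$$\phi_s(x)=\int_0^{|x|}\min\{v,s\}\,dv,\qquad \Gamma(y)=4^{\sqrt{\log_2\max\{y,1\}}}.$$
The Huber function $\phi_s$ equals $x^2/2$ for $|x|\le s$ and is always at least $s|x|-s^2/2$. Total variation distance is $\mathrm{TV}$, and squared Hellinger distance is $d_H^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$. Recall that $d_H$ is a metric and that $\mathrm{TV}\le d_H$.

### 2.2 The Adversarial Bandit Problem

The adversary is *oblivious*: it fixes $\ell_1,\dots,\ell_T$ before play begins. We write $\mathrm R_{\mathcal A}(T,K)$ for the supremum of the expected regret of $\mathcal A$ over all loss sequences. Every algorithm has $\mathrm R_{\mathcal A}(T,K)\ge\frac1{20}\min\{T,\sqrt{KT}\}$ (Auer et al., 2002, Theorem 5.1).

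### 2.3 Differential Privacy

A mechanism $M$ is $(\varepsilon,\delta)$-differentially private if $\mathbb P[M(z)\in E]\le e^\varepsilon\mathbb P[M(z')\in E]+\delta$ for every event $E$ and all inputs $z,z'$ that differ in one entry.

**Definition 1 (Batch privacy and shuffle privacy).** An $(\varepsilon,\delta)$-*batch-private* algorithm repeats the following until all users are served.

1. Using its own randomness and earlier reports, it chooses a batch length $m$, an action for each of the next $m$ users, and an $(\varepsilon,\delta)$-differentially private mechanism $M$ on $[0,1]^m$.
2. These users play their actions. The algorithm receives one report, the output of $M$ on their $m$ losses.

It is $(\varepsilon,\delta)$-*shuffle-private* if every $M$ is a shuffle protocol. That is, each user turns their loss into randomized messages, and the report is the multiset of all messages.

As in Chowdhury and Zhou (2022), users in one batch may receive different actions. Each user enters one mechanism, and everything afterwards is a post-processing of its report and other users' data. The learner's entire view is therefore $(\varepsilon,\delta)$-differentially private. In particular so is the action sequence, which is the central notion of Asi et al. (2025).

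Our algorithm uses one kind of mechanism.

**Definition 2 (Noisy sums of scale $\sigma$).** The learner specifies disjoint groups of users within a batch. Each user independently draws $z_t\sim\mathrm{Ber}(\ell_t(I_t))$. The report for group $G$ is $\sum_{t\in G}z_t+Z_G$. The $Z_G$ are independent draws from a known law with $\mathbb Ee^{\lambda Z}\le e^{\lambda^2\sigma^2}$ for $|\lambda|\le1/\sigma$.

Such noise has mean zero and variance at most $2\sigma^2$.

## 3 Near-Optimal Rates for Shuffle-Private Adversarial Bandits

Our main upper bound should be compared with (1), with $\sigma\approx1/\varepsilon$.

**Theorem 1 (Batching with refunds).** *Let $\sigma\ge2$, and let $\tau$ be a power of two with $2\le\tau\le\min\{\sigma^2,T\}$. Given noisy sums of scale $\sigma$, Algorithm 1 has worst-case expected regret*
$$O(\log^5T)\cdot\Big(\sigma\sqrt{\frac{KT}{\tau}}+\tau+K\sigma\,\Gamma(\tau/\sigma)\Big).$$

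**Corollary 2.** *For every $\delta\in(0,1)$, there is an $(\varepsilon,\delta)$-shuffle-private algorithm with worst-case expected regret*
$$\tilde O\Big(\sqrt{KT}+\frac{(KT)^{1/3}}{\varepsilon^{2/3}}+\frac{K\cdot8^{\sqrt{\log_2K}}}{\varepsilon}\Big).$$
*The same bound is achieved by an $(\varepsilon,0)$-batch-private algorithm, and hence under pure central differential privacy.*

Appendix A proves Corollary 2 by tuning $\tau$. We prove Theorem 1 here.

### 3.1 Proof of Theorem 1

Split time into *epochs* of length $\tau$. To see the idea, take two actions, let $x_t$ be the difference of their losses, and write $x(C)=\sum_{t\in C}x_t$. Mirror descent with step size $\eta$ pays about $\eta\sum_tx_t^2$ in an epoch if it updates every round. It pays about $\eta(\sum_tx_t)^2$ if it updates once. These quantities are related by
$$\Big(\sum_tx_t\Big)^2=\sum_tx_t^2+2\sum_{C}x(C^{\rm left})\,x(C^{\rm right}),$$
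where $C$ ranges over dyadic intervals of length at least two.

The learner can *earn* each product on the right. It observes $C^{\rm left}$ as one batch, and during $C^{\rm right}$ it leans toward the action that did better, in proportion to the observed difference. Mean-zero noise does not change the expected earnings. Batches cannot overlap, so the learner picks one dyadic scale at random. Some epochs are thus used for learning, and the others refund its cost.

To get the right dependence on $K$, we refine this in two ways. We build an estimator whose importance-weighting variance is linear in the loss differences. We then refund a Huber function as well as a square.

Assume $K\sigma\le T$, since otherwise the theorem is trivial. Set $L=1+\log_2\tau$, $\Lambda=30\ln T$, $\theta=6\sigma\Lambda$, and
$$\alpha=2000\Lambda^3\big(\tau+\theta+\sqrt T\big),\qquad \beta=2000\Lambda^3\theta\Big(\Gamma(\tau/\sigma)+\sqrt{\tfrac{T}{K\tau}}\Big).$$
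Note that $L\le\min\{\Lambda,T\}$ and $\theta\ge16\sigma\sqrt L$. Let $\Omega$ be the set of distributions on $[K]$ with all entries at least $1/(KT)$. Let $D$ be the Bregman divergence of $\sum_i(\alpha p_i\ln p_i-\beta\ln p_i)$, and define the stability term
$$S(p,z)=\max_{q\in\Omega}\{\langle z,p-q\rangle-D(q,p)\}.$$

> **Algorithm 1: Batching with Refunds**
>
> Initialize $p$ to the uniform distribution. In each of the $\lfloor T/\tau\rfloor$ epochs, do one of the following, each with probability $1/3$.
>
> - Obtain $\hat X$ from $\mathrm{Estimate}(p)$ and set $p\leftarrow\arg\min_{q\in\Omega}\{\langle\hat X,q\rangle+D(q,p)\}$.
> - Run $\mathrm{Refund}(p,\ \theta,\ 72L^2/\beta)$.
> - Run $\mathrm{Refund}(p,\ \tau+\theta,\ 96L^2/\alpha)$.
>
> Play action 1 in any remaining rounds.

The subroutines are defined in Sections 3.2 and 3.3. They access the losses only through noisy sums, so privacy follows from the next lemma, proved in Appendix A.

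**Lemma 3 (Privacy guarantee).** *Noisy sums can be implemented by an $(\varepsilon,0)$-differentially private mechanism with $\sigma=2/\varepsilon$. They can be implemented by an $(\varepsilon,\delta)$-differentially private shuffle protocol with $\sigma^2=\lceil64\varepsilon^{-2}\ln(2/\delta)\rceil$.*

For the next two lemmas, fix an epoch and $p\in\Omega$. Let $X(i)$ be the total loss of action $i$ in the epoch. With $i,j$ drawn independently from $p$, put
$$V_1=\mathbb E|X(i)-X(j)|,\qquad V_2=\mathbb E(X(i)-X(j))^2.$$

**Lemma 4 (Estimation guarantee).** *$\mathrm{Estimate}(p)$ has expected loss $\langle p,X\rangle$. Its output satisfies $\mathbb E\hat X=X-\langle p,X\rangle\mathbf 1$ and*
$$\mathbb E\,S(p,\hat X)\le\frac{24L^2\theta}{\beta}(V_1+\theta)+\frac{16L^2}{\alpha}V_2+\frac1T.$$

**Lemma 5 (Refund guarantee).** *Let $s\ge16\sigma\sqrt L$ and $0<\kappa\le1/(16Ls\,\Gamma(\tau/s))$. Then $\mathrm{Refund}(p,s,\kappa)$ is well defined and has expected loss at most*
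$$\langle p,X\rangle-\kappa\,\mathbb E\,\phi_s(X(i)-X(j))+8L\tau\kappa.$$

**Lemma 6 (Utility guarantee).** *Algorithm 1 has expected regret at most*
$$3\alpha\ln K+3\beta K\ln T+\frac{36L^2\theta^2T}{\beta\tau}+\frac{192L^3T}{\beta}+\frac{256L^3T}{\alpha}+\tau+2.$$

*Proof.* Let $i^\star$ be a best action and put $u=(1-\frac1T)e_{i^\star}+\frac1{KT}\mathbf 1\in\Omega$. Index quantities by the epoch $b$. Since $p_1$ is uniform, $D(u,p_1)\le\alpha\ln K+\beta K\ln T$.

In an estimation epoch, the mirror descent inequality (Lemma 12) gives
$$\langle\hat X_b,p_b-u\rangle\le D(u,p_b)-D(u,p_{b+1})+S(p_b,\hat X_b).$$
In the other epochs $p$ does not move. Take expectations, sum over $b$, multiply by three and apply Lemma 4:
$$\mathbb E\sum_b\langle X_b,p_b-u\rangle\le3D(u,p_1)+1+\mathbb E\sum_b\Big[\frac{24L^2\theta}{\beta}(V_{1,b}+\theta)+\frac{16L^2}{\alpha}V_{2,b}\Big].\tag{2}$$

Our choices of $\alpha$ and $\beta$ make both calls to Refund satisfy the hypotheses of Lemma 5. Use $\phi_\theta(x)\ge\theta|x|-\theta^2/2$ for the first call. Use $\phi_{\tau+\theta}(x)=x^2/2$ for $|x|\le\tau$ for the second. Given the past, the expected loss in epoch $b$ is then at most
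$$\langle p_b,X_b\rangle-\frac{24L^2\theta}{\beta}\Big(V_{1,b}-\frac\theta2\Big)-\frac{16L^2}{\alpha}V_{2,b}+\frac{192L^3\tau}{\beta}+\frac{256L^3\tau}{\alpha}.$$
Sum this over $b$ and combine it with (2). The terms in $V_{1,b}$ and $V_{2,b}$ cancel. Replacing $u$ by $e_{i^\star}$ costs at most $1$, and the remaining rounds cost at most $\tau$. ∎

To finish, put $\rho=\sigma\sqrt{KT/\tau}$. Since $\tau\le\sigma^2$, both $\sqrt T$ and $\sqrt{KT\tau}/\sigma$ are at most $\rho$. The first two terms of Lemma 6 are therefore $O(\Lambda^5)(\rho+\tau+K\sigma\Gamma(\tau/\sigma))$, and the next three are $O(\Lambda\rho)$. This proves Theorem 1, given Lemmas 4 and 5.

### 3.2 Proof of Lemma 4

Sharing a batch among $m$ actions measures each of them to accuracy about $m\sigma$. Large loss differences can thus be measured for many actions at once, while small ones need a batch with few actions. We choose $m$ at random and let each $m$ estimate only the part of the signal at its own scale. Define
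$$g_1(y)=y,\qquad g_m(y)=\operatorname{sgn}(y)(|y|-m\theta)_+\ \ (2\le m\le\tau),\qquad g_{2\tau}(y)=0.$$

> **Algorithm 2: Estimate$(p)$**
>
> 1. Draw $m$ uniformly from the $L$ values $1,2,4,\dots,\tau$. Draw $J,A_1,\dots,A_m$ independently from $p$.
> 2. Use the whole epoch as one batch. Assign each user independently to group $G_0$ with probability $\frac14$, to each $G_a$ with probability $\frac1{2m}$, and to each $G_a'$ with probability $\frac1{4m}$, for $a\in[m]$. Users in $G_0$ play $J$. Users in $G_a\cup G_a'$ play $A_a$.
> 3. From the reports $U_0,U_a,U_a'$, form
> $$Y_a=2mU_a-4U_0,\qquad Y_a'=4mU_a'-4U_0,\qquad W_a=g_m(Y_a)-g_{2m}(Y'_a).$$
> 4. Return $\hat X(i)=\frac{L}{mp_i}\sum_{a:A_a=i}W_a$.

**Loss and mean.** Every user's action has marginal law $p$, so the expected loss is $\langle p,X\rangle$.

Condition on $J$ and write $y_i=X(i)-X(J)$. Given $A_a=i$, the law of $Y'_a$ at level $m<\tau$ equals the law of $Y_a$ at level $2m$. Indeed, both are built from two disjoint groups with membership probabilities $\frac1{4m}$ and $\frac14$. Let $\mu_m=\mathbb E[g_m(Y_a)\mid m,J,A_a=i]$ and $\mu_{2\tau}=0$. Then
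$$\mathbb E[\hat X(i)\mid J]=\sum_m(\mu_m-\mu_{2m})=\mu_1=y_i.$$
Averaging over $J$ gives the claimed mean.

**A good event.** Given the draws in Step 1, each report is a sum of $\tau\le\sigma^2$ independent bits and one noise variable. By Hoeffding's lemma, its centered moment generating function at $\pm1/\sigma$ is at most $e^{9/8}$. It therefore deviates from its mean by more than $\sigma\Lambda$ with probability at most $7e^{-\Lambda}$.

Let $N_i=|\{a:A_a=i\}|$. Since $\mathbb E[e^{N_i}\mid m]\le e^{2mp_i}$, we have $N_i>2mp_i+\Lambda$ with probability at most $e^{-\Lambda}$. Let $\mathcal G$ be the event that none of these deviations occurs. There are at most $3T$ groups and $K\le T$ actions, so $\mathbb P(\mathcal G^c)\le22T^{-29}$.

**Stability on $\mathcal G$.** If $A_a=i$, then $|Y_a-y_i|\le m\theta$ and $|Y_a'-y_i|\le2m\theta$ on $\mathcal G$. The definition of $g$ gives
$$|g_m(Y_a)|\le|y_i|+\theta,\qquad |g_m(Y_a)-y_i|\le2m\theta,$$
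$$|g_{2m}(Y'_a)|\le|y_i|,\qquad |g_{2m}(Y_a')-y_i|\le4m\theta.$$
For $m=\tau$, the last inequality uses $|y_i|\le\tau$. Hence $|W_a|\le w_i:=\min\{2|y_i|+\theta,\ 6m\theta\}$, and
$$|\hat X(i)|\le\frac{LN_iw_i}{mp_i}\le2L(2\tau+\theta)+\frac{6L\Lambda\theta}{p_i}\le\frac14\Big(\alpha+\frac\beta{p_i}\Big).$$
By Lemma 12, $S(p,\hat X)\le2\sum_i\hat X(i)^2\min\{p_i/\alpha,\,p_i^2/\beta\}$ on $\mathcal G$.

We have $\mathbb E[N_i^2\mid m,J]\le mp_i+m^2p_i^2$. Also $w_i^2\le6m\theta(2|y_i|+\theta)$ and $w_i^2\le8y_i^2+2\theta^2$. Therefore
$$\mathbb E[\hat X(i)^2\mathbf 1_{\mathcal G}\mid m,J]\le L^2\Big(\frac{w_i^2}{mp_i}+w_i^2\Big)\le L^2\Big(\frac{12\theta|y_i|+8\theta^2}{p_i}+8y_i^2\Big).$$
Multiply the first term by $2p_i^2/\beta$ and the second by $2p_i/\alpha$. Summing over $i$ and averaging over $m$ and $J$ gives
$$\mathbb E[S(p,\hat X)\mathbf 1_{\mathcal G}]\le\frac{24L^2\theta}{\beta}(V_1+\theta)+\frac{16L^2}{\alpha}V_2.$$

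**Stability off $\mathcal G$.** Given Step 1, each report has standard deviation at most $3\sigma/2$. Since $|W_a|\le|Y_a|+|Y_a'|$, the conditional root mean square of $W_a$ is at most $2(\tau+12m\sigma)\le26T^2$. As $L/p_i\le T^3$, the root mean square of $\|\hat X\|_\infty$ is at most $26T^5$. We always have $S(p,\hat X)\le2\|\hat X\|_\infty$. By Cauchy–Schwarz,
$$\mathbb E[S(p,\hat X)\mathbf 1_{\mathcal G^c}]\le52T^5\sqrt{22T^{-29}}\le1/T.\qquad∎$$

### 3.3 Proof of Lemma 5

Refund begins by drawing $i,j$ independently from $p$. Condition on them. Put $x_t=\ell_t(j)-\ell_t(i)$ and $x(C)=\sum_{t\in C}x_t$. These numbers are now deterministic, because the adversary is oblivious.

**Bets.** To *bet* $u\in[-1,1]$ on a batch $C$, assign each user independently as follows.

- With probability $1/4$ each, the user joins a group playing $i$ or a group playing $j$.
- With probabilities $(1+u)/4$ and $(1-u)/4$, the user plays $i$ or $j$ respectively and joins no group.

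The expected loss on $C$ is
$$\tfrac12\sum_{t\in C}(\ell_t(i)+\ell_t(j))-\tfrac u4\,x(C).\tag{3}$$

Let $\hat x(C)$ be four times the report of the second group minus four times that of the first. Then
$$\hat x(C)=x(C)+\xi_C+\zeta_C.$$
The sampling error $\xi_C$ has mean zero and variance at most $8|C|$. The privacy noise $\zeta_C=4(Z-Z')$ has a known symmetric law, the same for every batch, with variance at most $64\sigma^2$. The group probabilities do not depend on $u$. These two errors are therefore independent of each other and of the past, whatever bets are placed.

The next lemma earns a Huber function of an interval, at the price of Huber functions of its pieces. Put $\gamma=1/(2L)$.

**Lemma 7.** *Split an interval $C$ into consecutive batches $C_1,\dots,C_d$, and suppose $64d\sigma^2\le\gamma r^2$ with $r>0$. Let $\zeta_1',\dots,\zeta_d'$ be independent copies of $\zeta$ drawn by the learner, and define the signals*
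$$v_a=\operatorname{clip}_{2r}\Big(\sum_{c<a}\hat x(C_c)+\sum_{c\ge a}\zeta_c'\Big).$$
*Then*
$$\mathbb E\sum_{a=1}^dv_a\,x(C_a)\ge(1-\gamma)\phi_r(x(C))-\sum_{a=1}^d\phi_{4r}(x(C_a))-4|C|.$$

*Proof.* Let $N$ be a sum of $d$ independent copies of $\zeta$, and put $F(y)=\mathbb E\phi_{2r}(y+N)-\mathbb E\phi_{2r}(N)$. This function is even and convex, with $F(0)=F'(0)=0$. Its derivative $F'(y)=\mathbb E\operatorname{clip}_{2r}(y+N)$ is 1-Lipschitz and takes values in $[-2r,2r]$. Hence
$$F(y+z)\le F(y)+F'(y)z+\phi_{4r}(z).\tag{4}$$
By Chebyshev's inequality, $\mathbb P(|N|\le r)\ge1-\gamma$. For $y\ge0$, the difference $\operatorname{clip}_{2r}(y+N)-\operatorname{clip}_{2r}(N)$ is nonnegative, and it is at least $\min\{y,r\}$ when $|N|\le r$. Thus $F'(y)\ge(1-\gamma)\min\{y,r\}$, and so $F\ge(1-\gamma)\phi_r$.

Let $M_a=\sum_{c\le a}(x(C_c)+\xi_{C_c})$. The argument of the clip in $v_a$ is $M_{a-1}$ plus an independent copy of $N$. Therefore $\mathbb Ev_a=\mathbb EF'(M_{a-1})$. The error $\xi_{C_a}$ is centered and independent of $M_{a-1}$, so two applications of (4) give
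$$\begin{aligned}\mathbb EF(M_a)&\le\mathbb EF(M_{a-1}+x(C_a))+\tfrac12\mathbb E\xi_{C_a}^2\\&\le\mathbb EF(M_{a-1})+\mathbb E[v_a]\,x(C_a)+\phi_{4r}(x(C_a))+4|C_a|.\end{aligned}$$
Sum over $a$. Jensen's inequality gives $\mathbb EF(M_d)\ge F(x(C))\ge(1-\gamma)\phi_r(x(C))$, which completes the proof. ∎

**Choosing the scales.** Each use of Lemma 7 quadruples the threshold, which in turn allows a split into more pieces. Start with $n_0=\tau$ and $r_0=s$. While $n_k>1$, set
$$d_k=\min\{n_k,\ 2(r_k/s)^2\},\qquad n_{k+1}=\frac{n_k}{d_k},\qquad r_{k+1}=\begin{cases}4r_k&\text{if }n_{k+1}>s,\\ s&\text{otherwise.}\end{cases}$$
All $d_k$ and $n_k$ are powers of two, and $d_k\ge2$. The recursion stops with $n_h=1$ for some $1\le h\le L-1$. We need three facts.

1. Lemma 7 applies with $(d_k,r_k)$, because $64d_k\sigma^2/r_k^2\le128\sigma^2/s^2\le\gamma$.
2. If $|C|=n_{k+1}$, then $\phi_{4r_k}(x(C))=\phi_{r_{k+1}}(x(C))$. Either the thresholds agree, or $|x(C)|\le s$ and both sides equal $x(C)^2/2$.
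3. Every $r_k$ is at most $s\,\Gamma(\tau/s)$. If $n_k\le s$, then $r_k=s$. If $n_k>s$, then $r_k=4^ks$ and $n_k=\tau2^{-(2k^2-k)}\le\tau2^{-k^2}$, so $k\le\sqrt{\log_2(\tau/s)}$.

Let $c_k=(1-\gamma)^{-(k+1)}$. By Bernoulli's inequality, $c_k\le2$ for $k<h$.

> **Algorithm 3: Refund$(p,s,\kappa)$**
>
> 1. Draw $i,j$ independently from $p$, and draw $k$ uniformly from $\{0,\dots,h-1\}$.
> 2. Split the epoch into intervals of length $n_k$, and split each interval into $d_k$ equal batches.
> 3. In each interval, compute the signals $v_a$ of Lemma 7 with $r=r_k$. Bet $4\kappa hc_kv_a$ on the $a$-th batch.

By Fact 3, every bet has absolute value at most $16\kappa Ls\,\Gamma(\tau/s)\le1$, so the procedure is well defined.

Let $\Phi_k$ be the sum of $\phi_{r_k}(x(C))$ over the intervals of length $n_k$ that partition the epoch. Let $E_k$ be the expected sum of $v_a\,x(C_a)$ over all batches when scale $k$ is chosen. Lemma 7 and Fact 2 give $E_k\ge(1-\gamma)\Phi_k-\Phi_{k+1}-4\tau$. The weights $c_k$ make these inequalities telescope. Since $\Phi_h\le\tau/2$,
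$$\sum_{k<h}c_kE_k\ge\Phi_0-c_{h-1}\Phi_h-8h\tau\ge\phi_s(X(i)-X(j))-8L\tau.$$
By (3), the expected loss given $i,j$ is $\frac12(X(i)+X(j))-\kappa\sum_{k<h}c_kE_k$. Averaging over $i,j$ proves Lemma 5. ∎

## 4 Lower Bounds for Shuffle-Private Adversarial Bandits

The lower bound uses only batch privacy. It therefore covers every shuffle protocol, as well as a trusted aggregator that processes each batch separately.

**Theorem 8.** *Let $\delta\le\varepsilon/(30T)$. Every $(\varepsilon,\delta)$-batch-private algorithm $\mathcal A$ satisfies*
$$\mathrm R_{\mathcal A}(T,K)=\Omega\Big(\min\Big\{T,\ \sqrt{KT}+\frac{(KT)^{1/3}}{\varepsilon^{2/3}}+\frac K\varepsilon\Big\}\Big).$$

The learner needs short batches to notice a sudden change, and long batches to notice a small persistent gap. On an instance where nothing happens, it must guard against both. We use two lemmas, proved in Appendix B. They are variants of the group privacy bound of Karwa and Vadhan (2018) and of the Hellinger chain rule (see Jayram, 2009).

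**Lemma 9.** *Run an $(\varepsilon,\delta)$-differentially private mechanism on independent Bernoulli inputs. Change the means of $n$ inputs by at most $\Delta$ each. If $\delta\le\varepsilon^2\Delta$, the two output laws satisfy $d_H^2\le16\varepsilon^2\Delta^2n^2$.*

**Lemma 10.** *Let $\mathbb P_0,\dots,\mathbb P_K$ be laws of a history that is revealed in a bounded number of steps and determines the actions. Let $\mathcal H_j$ be the sum, along the history, of the squared Hellinger distances between the conditional laws of the next step under $\mathbb P_0$ and $\mathbb P_j$. Let $T_j$ count the plays of action $j$. If $\frac1K\sum_j\mathbb E_0\mathcal H_j\le12^{-3}$, then $\frac1K\sum_j\mathbb E_j[T-T_j]\ge T/4$.*

We also use that changing $n$ inputs arbitrarily moves the law of a report by
$$\mathrm{TV}\le n(e^\varepsilon-1+\delta)\le2\varepsilon n.\tag{5}$$

*Proof of Theorem 8.* Write $R=\mathrm R_{\mathcal A}(T,K)$. The term $\sqrt{KT}$ is the non-private lower bound. Let $\mathbb P_0$ be the law of the interaction when every loss is $1$. In the *change instance* $(j,s)$, action $j$ instead has loss $0$ from round $s$ onward.

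**The term $K/\varepsilon$.** Let $T'=\min\{T,\lceil K/(8\varepsilon)\rceil\}$. The first $T'$ actions depend only on reports of batches that end before round $T'$. Couple these reports under $\mathbb P_0$ and under the instance $(j,1)$, one batch at a time. By (5), the coupling fails with probability at most $2\varepsilon\,\mathbb E_0|\{t<T':I_t=j\}|$. The average of this over $j$ is at most $1/4$. Hence
$$R\ge T'\big(1-\tfrac1K-\tfrac14\big)\ge T'/4.$$
This proves the theorem when $\varepsilon T<K$, so assume $\varepsilon T\ge K$ from now on.

**Batches must be short.** Let $m_1,m_2,\dots$ be the batch lengths. The batch containing round $s$, including its actions, is chosen before any loss from round $s$ onward is reported. It therefore has the same law under $(j,s)$ as under $\mathbb P_0$. Each round $t\ge s$ of that batch incurs regret $1$ under at least one of $(1,s)$ and $(2,s)$, and no round incurs negative regret. Thus
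$$2R\ge\mathbb E_0\,|\{t\ge s:\ t\text{ is in the same batch as }s\}|.$$
Summing over $s\in[T]$ gives
$$\mathbb E_0\sum_bm_b^2\le4RT.\tag{6}$$

**Short batches miss a small gap.** Suppose that $R\le R_0:=\frac1{144}(KT)^{1/3}\varepsilon^{-2/3}$, and put $\Delta=5R_0/T$. Since $\varepsilon T\ge K$, we have $\Delta\le1$ and $\varepsilon^2\Delta\ge\varepsilon/(30T)\ge\delta$.

Under $\mathbb P_j$, let action $j$ have independent $\mathrm{Ber}(1-\Delta)$ losses, and let all other losses be $1$. If batch $b$ contains $m_{b,j}$ plays of $j$, Lemma 9 gives $\mathcal H_j\le16\varepsilon^2\Delta^2\sum_bm_{b,j}^2$. Since $\sum_jm_{b,j}^2\le m_b^2$, inequality (6) yields
$$\frac1K\sum_j\mathbb E_0\mathcal H_j\le\frac{64\varepsilon^2\Delta^2R_0T}{K}=\frac{1600}{144^3}\le12^{-3}.$$
Under $\mathbb P_j$, the expected regret is at least $\Delta\,\mathbb E_j[T-T_j]$. Lemma 10 gives $R\ge\Delta T/4>R_0$, a contradiction. ∎

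For $K=2$, the last two steps also work with full information: replace $m_{b,j}$ by $m_b$ and adjust the constant. So for $\varepsilon\ge2/T$, shuffle-private prediction with two experts has regret $\Omega(T^{1/3}\varepsilon^{-2/3})$. This separates it from the central model, where Agarwal and Singh (2017) achieve $O(\sqrt T+\varepsilon^{-1}\log^2T)$.

## 5 Barriers for Simpler Batching Schemes

Corollary 2 and Theorem 8 match up to logarithms, apart from the factor $8^{\sqrt{\log_2K}}$ on the term $K/\varepsilon$. We do not know whether this factor is necessary. For any fixed $c>0$, the middle term absorbs it once $T\ge K^{2+c}/\varepsilon$. We also leave open the rate when several shufflers may serve overlapping periods, as in Tenenbaum et al. (2023).

Algorithm 1 departs from the conversion of Asi et al. (2025) in two ways: its batch schedule is random, and its batches mix actions. We close by showing that both departures are needed.

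**Theorem 11.** *Let $\varepsilon\ge K/T$ and $\delta\le\varepsilon/(400T^2)$, and let $\mathcal A$ be $(\varepsilon,\delta)$-batch-private.*

*(a) If the partition of $[T]$ into batches is deterministic, then $\mathrm R_{\mathcal A}(T,K)=\Omega(\sqrt{KT/\varepsilon})$.*

*(b) If all users in a batch play the same action, then $\mathrm R_{\mathcal A}(T,K)=\Omega(\sqrt{KT/\varepsilon}\,/\log^{3/2}T)$, even with random and adaptive batch lengths.*

The proof is in Appendix C. The conversion of Asi et al. belongs to both classes. It is thus optimal up to a constant in the first class and up to logarithms in the second.

## Appendix A: Proofs of Lemma 3 and Corollary 2

*Proof of Lemma 3.* One user's bit affects at most one group sum, and by at most $1$. Privacy with respect to the bits implies privacy with respect to the losses, by averaging over the rounding.

For the first claim, add Laplace noise of scale $1/\varepsilon$. Its moment generating function is $(1-\lambda^2/\varepsilon^2)^{-1}$, which is at most $e^{4\lambda^2/\varepsilon^2}$ for $|\lambda|\le\varepsilon/2$.

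For the second claim, we use binomial noise (Dwork et al., 2006), generated by the users as in Tenenbaum et al. (2021). Let $\nu=\lceil64\varepsilon^{-2}\ln(2/\delta)\rceil$. Each member of a group sends their bit, labeled with the name of the group. The members also send $\nu$ fair random bits in total with the same label, divided among them as evenly as possible. The learner simulates this noise for empty groups.

The number of messages with each label is public. The shuffled multiset is therefore equivalent to the counts $\sum_{t\in G}z_t+B_G$, where $B_G\sim\mathrm{Bin}(\nu,1/2)$. The centered noise $B_G-\nu/2$ has moment generating function at most $e^{\lambda^2\nu/8}$, so $\sigma^2=\nu$ is valid.

For $|k-\nu/2|\le\varepsilon\nu/8$, we have
$$\frac{\mathbb P(B_G=k)}{\mathbb P(B_G=k\pm1)}\le\frac{\nu/2+\varepsilon\nu/8+1}{\nu/2-\varepsilon\nu/8}\le\frac{1+\varepsilon/2}{1-\varepsilon/4}\le e^\varepsilon.$$
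By Hoeffding's inequality, the other values of $k$ have total probability at most $2e^{-\varepsilon^2\nu/32}\le\delta$. This proves privacy. ∎

*Proof of Corollary 2.* Take $\sigma$ from Lemma 3. If $K\sigma>T$, playing a fixed action meets the bound. Otherwise, let $\tau$ be the largest power of two not exceeding $\min\{\sigma^2,(\sigma^2KT)^{1/3}\}$. Then $2\le\tau\le T$, and
$$\sigma\sqrt{KT/\tau}+\tau=O\big(\sqrt{KT}+(\sigma^2KT)^{1/3}\big).$$
It remains to bound $K\sigma\Gamma(y)$ for $y=\tau/\sigma$. If $y\le K^2$, then $\Gamma(y)\le8^{\sqrt{\log_2K}}$. If $y>K^2$, the inequality $2\sqrt z\le2+z/2$ gives $\Gamma(y)\le4\sqrt y$, so $K\sigma\Gamma(y)\le4\sigma y=4\tau$. ∎

## Appendix B: Helper Lemmas

**Lemma 12 (Mirror descent step).** *Let $p,u\in\Omega$ and $z\in\mathbb R^K$, and let $p^+$ minimize $\langle z,q\rangle+D(q,p)$ over $q\in\Omega$. Then*
$$\langle z,p-u\rangle\le D(u,p)-D(u,p^+)+S(p,z).$$
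*If $|z_i|\le\frac14(\alpha+\beta/p_i)$ for all $i$, then $S(p,z)\le2\sum_iz_i^2\min\{p_i/\alpha,\ p_i^2/\beta\}$.*

*Proof.* First-order optimality and the three-point identity give $\langle z,p^+-u\rangle\le D(u,p)-D(u,p^+)-D(p^+,p)$. Adding $\langle z,p-p^+\rangle$ to both sides proves the first claim.

For the second, maximize separately over each coordinate $q_i>0$. Put $a_i=\alpha/p_i+\beta/p_i^2$. On $(0,2p_i]$, the regularizer has second derivative at least $a_i/4$. The $i$-th term of the objective is concave, and its derivative at $2p_i$ is at most $|z_i|-a_ip_i/4\le0$. Its maximum is therefore attained in $(0,2p_i]$. There it is at most
$$z_i(p_i-q_i)-\tfrac{a_i}8(p_i-q_i)^2\le2z_i^2/a_i.\qquad∎$$

*Proof of Lemma 9.* By the triangle inequality for $d_H$, it suffices to treat $n=1$. Let $f_0,f_1$ be the output densities when the changed input is $0$ or $1$, with the other inputs averaged out. Put $e=(f_0-e^\varepsilon f_1)_++(f_1-e^\varepsilon f_0)_+$. Privacy gives $\int e\le2\delta$, and
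$$|f_0-f_1|\le(\exp(\varepsilon)-1)\min\{f_0,f_1\}+e.$$
The two output densities $q,q'$ are mixtures of $f_0$ and $f_1$ whose weights differ by at most $\Delta$. Hence
$$|q-q'|\le\Delta(\exp(\varepsilon)-1)q+\Delta e.$$
Where the first term is larger, use $(\sqrt q-\sqrt{q'})^2\le(q-q')^2/q$. Elsewhere use $(\sqrt q-\sqrt{q'})^2\le|q-q'|$. Integrating gives
$$d_H^2(q,q')\le4\Delta^2(\exp(\varepsilon)-1)^2+4\Delta\delta\le16\varepsilon^2\Delta^2.\qquad∎$$

*Proof of Lemma 10.* Fix $j$ and put $\omega=1/144$. The distance contributed by a step is known before that step is drawn. Define a law $\mathbb Q$ that uses the conditional laws of $\mathbb P_j$ while the running sum, including the coming step, is at most $\omega$. Afterwards it uses those of $\mathbb P_0$.

The Hellinger affinity of two laws is $1-d_H^2/2$. We claim that, from a history with remaining budget $\omega'$, the continuations under $\mathbb P_0$ and $\mathbb Q$ have affinity at least $1-\omega'/2$. After the switch the affinity is $1$. Before it, the claim follows by backward induction, since a step of squared distance $a\le\omega'$ gives affinity at least
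$$(1-a/2)\big(1-(\omega'-a)/2\big)\ge1-\omega'/2.$$
Hence $d_H^2(\mathbb P_0,\mathbb Q)\le\omega$, and so $\mathrm{TV}(\mathbb P_0,\mathbb Q)\le1/12$.

The laws $\mathbb Q$ and $\mathbb P_j$ agree on $\{\mathcal H_j\le\omega\}$. By Markov's inequality,
$$\mathrm{TV}(\mathbb Q,\mathbb P_j)\le\mathbb Q(\mathcal H_j>\omega)\le\tfrac1{12}+144\,\mathbb E_0\mathcal H_j.$$
The average of $\mathrm{TV}(\mathbb P_0,\mathbb P_j)$ over $j$ is therefore at most $1/4$. Since $\sum_jT_j=T$, we get $\frac1K\sum_j\mathbb E_jT_j\le T/K+T/4\le3T/4$. ∎

## Appendix C: Proof of Theorem 11

**Part (a).** Let $\Delta=\frac1{120}\sqrt{K/(\varepsilon T)}$. For each batch and action, draw one independent bit and use it as that action's loss throughout the batch. This adversary is oblivious because the schedule is fixed. Under $\mathbb P_0$ all bits are fair. Under $\mathbb P_j$, the bits of action $j$ have mean $1/2-\Delta$.

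Consider a batch with $n$ plays of $j$. Let $f_0,f_1$ be the densities of its report given the history and given that the bit of $j$ is $0$ or $1$. The report has density $q=(f_0+f_1)/2$ under $\mathbb P_0$ and $q'=q+\Delta(f_0-f_1)$ under $\mathbb P_j$. By (5),
$$d_H^2(q,q')\le\int\frac{(q-q')^2}{q}\le2\Delta^2\int|f_0-f_1|\le8\varepsilon\Delta^2n.$$
Thus $\frac1K\sum_j\mathcal H_j\le8\varepsilon\Delta^2T/K\le12^{-3}$. The actions in a batch are independent of its bits, so the expected regret under $\mathbb P_j$ is at least $\Delta\,\mathbb E_j[T-T_j]$. Lemma 10 gives $\mathrm R_{\mathcal A}(T,K)\ge\Delta T/4$.

**Part (b).** We use the multi-scale random walk of Dekel et al. (2014). Let $d=\lfloor\log_2T\rfloor+1$, and let $\pi(t)$ be $t$ minus the largest power of two dividing $t$. Set $W_0=1/2$ and $W_t=W_{\pi(t)}+\chi_t$, where the $\chi_t$ are independent centered Gaussians of variance $v=1/(128d^2)$.

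Each $W_t$ involves at most $d$ increments. Hence all $W_t$ lie in $[1/4,3/4]$, except with probability at most $2Te^{-4d}\le1/100$. The intervals $(\pi(t),t]$ are distinct dyadic intervals, so each round lies in at most $d$ of them.

Let $\Delta=\frac1{400}\sqrt{K/(\varepsilon Td^3)}$. Since $d^{3/2}\le2T$ and $\varepsilon T\ge K\ge2$, we have $\varepsilon^2\Delta\ge\varepsilon/(400T^2)\ge\delta$. Given $W$, the losses are independent Bernoulli variables. Their means are $W_t$ under $\mathbb P_0$ and $W_t-\Delta\mathbf 1\{i=j\}$ for action $i$ under $\mathbb P_j$, projected onto $[0,1]$ in both cases.

Call a batch *$j$-long* if it plays $j$ and has at least $1/\varepsilon$ rounds. There are at most $\varepsilon T_j$ such batches. Enlarge the history as follows. After a batch is chosen and before its report, reveal a value $W'_t$ for each of its rounds in order. Under $\mathbb P_0$, let $W'_t=W_t$. Under $\mathbb P_j$, let $W'_t=W_t-\Delta$ in $j$-long batches and $W'_t=W_t$ elsewhere. Put $W'_0=1/2$. Two kinds of steps contribute to $\mathcal H_j$.

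- **Revealed values.** Given the history, $W_t'$ is Gaussian with variance $v$ under both laws. The means differ, by $\Delta$, only if exactly one of $t$ and $\pi(t)$ lies in a $j$-long batch. In that case $(\pi(t),t]$ contains the first round of that batch or the round just after it. There are thus at most $2d\varepsilon T_j$ such steps. Each contributes at most $\Delta^2/(4v)=32d^2\Delta^2$.

- **Reports.** Given the revealed values, a report has the same law under $\mathbb P_0$ and $\mathbb P_j$ unless its batch plays $j$ for $n<1/\varepsilon$ rounds. This is where we use that each batch has one action. By Lemma 9, such a batch contributes at most $16\varepsilon^2\Delta^2n^2\le16\varepsilon\Delta^2n$.

Therefore $\mathcal H_j\le80d^3\varepsilon\Delta^2T_j$, and $\frac1K\sum_j\mathcal H_j\le80/400^2\le12^{-3}$.

Given $W$, action $j$ has the smallest mean loss in every round under $\mathbb P_j$. Its advantage is exactly $\Delta$ whenever all $W_t$ lie in $[1/4,3/4]$. By Lemma 10,
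$$\mathrm R_{\mathcal A}(T,K)\ge\Delta\Big(\frac T4-\frac T{100}\Big)=\Omega\Big(\frac{\sqrt{KT/\varepsilon}}{\log^{3/2}T}\Big).\qquad∎$$
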